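\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\card}{\operatorname{card}}

\begin{document}

\begin{center}
{\Large The Demyanov--Ryabova conjecture\\[1mm] with and without convex position}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Demyanov and Ryabova conjectured that repeated conversion of a finite family of polytopes ends in a cycle of length at most two. Daniilidis and Petitjean proved this when the vertices are in convex position and the family contains all polytopes of the minimal size. Roshchina then disproved the general statement with a cycle of length four. We remove the convex position assumption, weaken the other assumption to an exchange property, and compute all the iterates. As a consequence, every piecewise linear positively homogeneous function has a reflexive exhauster. We also show that convex position alone is insufficient, even in the plane. If the exchange property fails at a single vertex, cycles can be arbitrarily long in the plane, and can have any prescribed length in $\R^4$ with vertices in convex position.

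\bigskip

\noindent\textbf{AMS Subject Classification.} \textit{Primary} 52B11; \textit{Secondary} 49J52.

\section{Introduction}

Write $[X]$ for the convex hull of $X\subset\R^N$ and $S$ for the unit sphere. A \emph{polytope} is the convex hull of a nonempty finite set. A vertex of a polytope $P$ is \emph{$d$-active} if it maximizes $\la\cdot,d\ra$ over $P$, and $E(P,d)$ is the set of such vertices. A nonempty finite family $\Re_0$ of polytopes generates a sequence of families by the rule
\[
\Omega_{n+1}(d):=\Big[\bigcup_{P\in\Re_n}E(P,d)\Big],\qquad
\Re_{n+1}=\mathcal F(\Re_n):=\{\Omega_{n+1}(d):d\in S\}.
\]
The map $\mathcal F$ is the \emph{Demyanov converter} \cite{dem}. Let $E$ be the set of all vertices of members of $\Re_0$, and put $C:=[E]$. All later polytopes have their vertices in $E$, so the sequence $(\Re_n)$ is eventually periodic. We call its least eventual period the \emph{cycle length} and denote it by $L(\Re_0)$.

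\begin{itemize}
\item \textbf{Conjecture} (Demyanov--Ryabova \cite{demrya}). One always has $L(\Re_0)\le2$.
\end{itemize}

Sang \cite{sang} proved the conjecture for affinely independent $E$. With
\[
r:=\min_{P\in\Re_0}\card(P\cap E),
\]
Daniilidis and Petitjean \cite{dp} proved that $\Re_1=\Re_3$ when both of the following conditions hold.
\begin{itemize}
\item[(H1)] $E$ is in convex position: all its points are vertices of $C$.
\item[(H2)] $[X]\in\Re_0$ for every $X\subset E$ with $r$ elements.
\end{itemize}
They also indicated that, still under (H1), the second condition can be replaced by the following weaker one.
\begin{itemize}
\item[(H2$'$)] $[X]\in\Re_0$ for every $X\subset E$ with $r$ elements that is strictly separated from $E\setminus X$ by a hyperplane.
\end{itemize}
Roshchina \cite{rosh} subsequently found a planar family with $L(\Re_0)=4$. Her example does not satisfy (H1). To our knowledge, it has not been decided whether either of (H1), (H2) suffices by itself, or whether cycle lengths are bounded. We answer these questions.

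Say that $\Re_0$ has the \emph{exchange property at} $x\in E$ if
\begin{equation}\label{ex}
\text{for every }P\in\Re_0\text{ there is }Q\in\Re_0\text{ with }x\in Q\subset[P\cup\{x\}].
\end{equation}
For $d\in\R^N$ put
\[
f(d):=\min_{P\in\Re_0}\max\la P,d\ra,\qquad f^*(d):=-f(-d)=\max_{P\in\Re_0}\min\la P,d\ra .
\]
Our main result makes no assumption on the position of the points of $E$.

\begin{thm}[Main result]\label{main}
Suppose that $\Re_0$ has the exchange property at every point of $E$, or that it satisfies (H2$'$). Then for every $n\ge1$ and $d\in S$,
\begin{equation}\label{formula}
\Omega_n(d)=
\begin{cases}
[\{x\in E:\la x,d\ra\ge f(d)\}] & \text{if $n$ is odd},\\
[\{x\in E:\la x,d\ra\ge f^*(d)\}] & \text{if $n$ is even}.
\end{cases}
\end{equation}
In particular $\Re_1=\Re_3$, and $\Re_1=\Re_2$ if and only if $f=f^*$.

More generally, let $\Re_0$ be arbitrary. If \eqref{formula} holds for one index $n=m\geq 1$ and all $d\in S$, then it holds for all $n\ge m$, and so $\Re_m=\Re_{m+2}$.
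\end{thm}

\begin{rem}
(i) Condition (H2) implies \eqref{ex}: let $Q$ be the convex hull of $x$ and $r-1$ other points of $P\cap E$. Thus (H1) can be deleted from the theorem of \cite{dp}.

\smallskip\noindent
(ii) The exchange property is much weaker than (H2). It holds for the convex hulls of the bases of any loopless matroid on a finite subset of $\R^N$, whereas the polytopes listed in (H2) come from the uniform matroid. It also holds for the convex hulls of the members of any nonempty upward closed system of nonempty subsets of a finite set.
\end{rem}

Theorem~\ref{main} also leads to an extension of Sang's theorem. Call $E$ \emph{$k$-neighborly} if every nonempty $X\subset E$ with at most $k$ elements is the set of maximizers over $E$ of a linear functional, possibly zero. Finite subsets of the moment curve in $\R^{2k}$ have this property, whatever their size. Affinely independent sets have it for every $k$, so part (a) below contains the result of \cite{sang}.

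\begin{cor}\label{neigh}
Let $E$ be $k$-neighborly.
\begin{itemize}
\item[(a)] If $\Re_0$ has fewer than $k$ inclusion-minimal members, then $\Re_2=\Re_4$.
\item[(b)] If each inclusion-minimal member of $\Re_0$ has fewer than $k$ vertices, then $\Re_3=\Re_5$.
\end{itemize}
\end{cor}

Our second theorem shows that (H1) alone is not enough, and that \eqref{ex} cannot be omitted at even one point.

\begin{thm}[Long cycles]\label{long}
~
\begin{itemize}
\item[(i)] In $\R^2$ there is a family satisfying (H1) with $L(\Re_0)=4$.
\item[(ii)] In $\R^3$ every odd positive integer, and in $\R^4$ every positive integer, is the cycle length of a family satisfying (H1). In $\R^4$ these lengths are not bounded by any polynomial in $\card E$.
\item[(iii)] In $\R^2$, for every odd $m\ge3$, there is a family with $\card E=3m+1$ whose cycle length is a multiple of $m$.
\end{itemize}
The families in (ii) and (iii) have the exchange property at all but at most one point of $E$.
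\end{thm}

\textbf{Reflexive exhausters.} In nonsmooth analysis $\Re_0$ is called an \emph{upper exhauster} of $f$, and a family $\Re$ is \emph{reflexive} if $\mathcal F(\mathcal F(\Re))=\Re$. Every continuous, piecewise linear, positively homogeneous function on $\R^N$ is a finite minimum of finite maxima of linear functions (see \cite{ovch}). It therefore has a finite upper exhauster made of polytopes. The conjecture would have provided a reflexive one. The theorem of \cite{dp} does this only for special functions, because (H2) forces $f(d)$ to be the $r$-th smallest of the numbers $\la x,d\ra$, $x\in E$. The exchange property, in contrast, places no restriction on $f$.

\begin{cor}\label{exh}
For an arbitrary $\Re_0$, the enlarged family
\[
\Re_0^+:=\{[P\cup\{x\}]:P\in\Re_0,\ x\in E\}
\]
has the same vertex set $E$ and the same function $f$, and $\mathcal F^2(\Re_0^+)$ is a reflexive upper exhauster of $f$. Hence every continuous, piecewise linear, positively homogeneous function has a finite reflexive upper exhauster made of polytopes.
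\end{cor}

\section{Preliminary results}

\noindent\textbf{Notation.} In this section $\Re_0$ is arbitrary. We use $\Omega_n(d)$ for every $d\ne0$; it depends only on $d/\|d\|$. For $n\ge0$ we set
\[
f_n(d):=\min_{P\in\Re_n}\max\la P,d\ra,\qquad
T_{n+1}(d):=[\{x\in E:\la x,d\ra\ge f_n(d)\}].
\]
Each $f_n$ is continuous on $\R^N$. A vector $e$ \emph{exposes} $x$ in a polytope if $x$ is the only maximizer of $\la\cdot,e\ra$ there.

The polytopes $T_n(d)$ collect the linear functions that lie above a piecewise linear function at a given point. Such collections are familiar from the max--min representation theorem \cite{ovch}. Part (iii) of the next lemma is the defining property of the converter \cite{dem}, and (iv) is implicit in \cite{sang}. We include the proofs.

\begin{lem}[Basic properties]\label{basic}
Let $n\ge0$ and $d\ne0$.
\begin{itemize}
\item[(i)] If $x\in P\in\Re_n$ maximizes $\la\cdot,d\ra$ over $P$, then $x\in\Omega_{n+1}(d)$.
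\item[(ii)] $\Omega_{n+1}(d)\subset T_{n+1}(d)$ and $\min\la\Omega_{n+1}(d),d\ra=f_n(d)$.
\item[(iii)] $f_{n+1}(d)=-f_n(-d)$. Thus $f_n=f$ for even $n$ and $f_n=f^*$ for odd $n$.
\item[(iv)] Every maximizer of $\la\cdot,d\ra$ over $C$ belongs to $\Omega_{n+1}(d)$.
\end{itemize}
\end{lem}

\begin{proof}
The set of maximizers over $P$ is $[E(P,d)]$, which gives (i). The points of $E(P,d)$ lie in $E$ and have value $\max\la P,d\ra$, which gives (ii).

Every $Q\in\Re_{n+1}$ meets every $P\in\Re_n$. Hence $\max\la Q,d\ra\ge\min\la P,d\ra$, and so $f_{n+1}(d)\ge-f_n(-d)$. By (ii), the polytope $Q=\Omega_{n+1}(-d)$ attains this bound. This proves (iii).

Each vertex of $C$ lies in a member of $\Re_0$. Applying (i) to a direction that exposes it in $C$, we see by induction that it lies in a member of each $\Re_n$. Now (i) gives $E(C,d)\subset\Omega_{n+1}(d)$, and (iv) follows.
\end{proof}

By (iii), formula \eqref{formula} says that $\Omega_n(d)=T_n(d)$. The following lemma carries this equality from one step to the next, one point at a time. In \cite{dp}, a direction is perturbed by a vector exposing a point in $C$, which requires (H1). We expose the point only in the smaller polytope $T_{n+1}(d)$.

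\begin{lem}[Transfer lemma]\label{transfer}
Let $n\ge1$ and $x\in E$, and suppose that
\begin{equation}\label{threshold}
x\in\Omega_n(c)\quad\text{whenever } c\ne0 \text{ and } \la x,c\ra=f_{n-1}(c).
\end{equation}
Then $x\in\Omega_{n+1}(d)$ for every $d\ne0$ such that $x$ is a vertex of $T_{n+1}(d)$.
\end{lem}

\begin{proof}
Put $T:=T_{n+1}(d)$ and $B:=\{y\in E:\la y,d\ra>\la x,d\ra\}$. If $B$ is empty, Lemma~\ref{basic}(iv) applies. So assume $B\neq\emptyset$. Since $\la x,d\ra\ge f_n(d)$, we have $B\subset T\setminus\{x\}$.

Let $e$ expose $x$ in $T$, and consider the continuous function
\[
g(c):=\la x,c\ra-f_{n-1}(c).
\]
By Lemma~\ref{basic}(iii), $g(-d)=f_n(d)-\la x,d\ra\le0$. On the other hand, $\Omega_{n+1}(d)$ is a member of $\Re_{n+1}$ contained in $T$, so
\[
\la x,e\ra=\max\la T,e\ra\ge\max\la\Omega_{n+1}(d),e\ra\ge f_{n+1}(e)=f_{n-1}(e).
\]
Thus $g(e)\ge0$, and $g$ vanishes at some point $c$ of the segment from $-d$ to $e$.

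For $y\in B$, both $\la y-x,-d\ra$ and $\la y-x,e\ra$ are negative. Therefore
\[
\la y,c\ra<\la x,c\ra=f_{n-1}(c)\qquad(y\in B).
\]
This shows that $c\ne0$ and, by Lemma~\ref{basic}(ii), that $\Omega_n(c)$ contains no point of $B$. By \eqref{threshold} it contains $x$. Its vertices lie in $E\setminus B$, so $x$ maximizes $\la\cdot,d\ra$ over $\Omega_n(c)\in\Re_n$. Lemma~\ref{basic}(i) completes the proof.
\end{proof}

\section{Proof of the main result (Theorem~\ref{main})}

We first prove that the equality $\Omega_n=T_n$ propagates. We then verify it for $n=1$ under each of the two hypotheses.

\subsection{Passing from $\Re_n$ to $\Re_{n+1}$}

\begin{prop}\label{prop}
Let $n\geq1$. If $\Omega_n(d)=T_n(d)$ for all $d\in S$, then $\Omega_{n+1}(d)=T_{n+1}(d)$ for all $d\in S$.
\end{prop}

\begin{proof}
The assumption gives \eqref{threshold} for every $x\in E$. By Lemma~\ref{transfer}, the convex set $\Omega_{n+1}(d)$ contains all vertices of $T_{n+1}(d)$. The opposite inclusion is Lemma~\ref{basic}(ii).
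\end{proof}

\subsection{Description of $\Re_1$ and conclusion}

\begin{prop}\label{start}
If $\Re_0$ has the exchange property at $x\in E$, then $x\in\Omega_1(d)$ for all $d\ne0$ with $\la x,d\ra\ge f(d)$.
\end{prop}

\begin{proof}
Take $P\in\Re_0$ with $\max\la P,d\ra=f(d)$, and take $Q$ as in \eqref{ex}. Then $x$ maximizes $\la\cdot,d\ra$ over $[P\cup\{x\}]$, and hence over $Q$. Apply Lemma~\ref{basic}(i).
\end{proof}

\begin{prop}\label{start2}
If $\Re_0$ satisfies (H2$'$), then $\Omega_1(d)=T_1(d)$ for all $d\in S$.
\end{prop}

\begin{proof}
Call $c$ \emph{generic} if $\la\cdot,c\ra$ is injective on $E$. Every member of $\Re_0$ contains at least $r$ points of $E$. So $f(c)$ is at least the $r$-th smallest of the numbers $\la y,c\ra$, $y\in E$, counted with multiplicity. Equality holds for generic $c$ by (H2$'$), and then for all $c$ by continuity.

Let $x$ be a vertex of $T:=T_1(d)$ and put $B:=\{y\in E:\la y,d\ra>\la x,d\ra\}$, so that $B\subset T\setminus\{x\}$. The vectors exposing $x$ in $T$ form a nonempty open set, so one of them, say $e$, is generic. For $t\in[0,1]$ put
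\[
c_t:=(1-t)d-te,\qquad g(t):=\la x,c_t\ra-f(c_t).
\]
Since $c_1$ is generic, $c_t$ is generic for all but finitely many $t$.

We have $g(0)\ge0$. A point $y\in E$ with $\la y,c_1\ra<\la x,c_1\ra$ lies outside $T$, and so satisfies $\la y,d\ra<f(d)$. There are at most $r-1$ such points, whence $g(1)\le0$. Let $s$ be the largest zero of $g$ in $[0,1]$. Then $g\le0$ on $[s,1]$, and
\[
\la y,c_s\ra>\la x,c_s\ra=f(c_s)\qquad(y\in B).
\]
We can therefore choose $t\in[s,1]$, equal or close to $s$, such that $c_t$ is generic and $\la y,c_t\ra>f(c_t)$ for all $y\in B$. The set
\[
X:=\{y\in E:\la y,c_t\ra\le f(c_t)\}
\]
has $r$ elements, contains $x$, and misses $B$. By (H2$'$) we have $[X]\in\Re_0$, so $x\in\Omega_1(d)$ by Lemma~\ref{basic}(i). Thus $T\subset\Omega_1(d)$, and Lemma~\ref{basic}(ii) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The last assertion follows from Proposition~\ref{prop} by induction. Under either hypothesis it applies with $m=1$, by Lemma~\ref{basic}(ii) and Propositions~\ref{start} and~\ref{start2}. If $f=f^*$, then \eqref{formula} gives $\Re_1=\Re_2$. Conversely, $\Re_1=\Re_2$ gives $f^*=f_1=f_2=f$.
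\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{neigh}]
We may assume $\card E\ge2$. Put $n=1$ in case (a) and $n=2$ in case (b). By the last assertion of Theorem~\ref{main}, it suffices to show that $x\in\Omega_{n+1}(d)$ whenever $x\in E$, $d\in S$ and $\la x,d\ra\ge f_n(d)$.

There is a set $X\subset E$ with fewer than $k$ elements which meets every member of $\Re_{n-1}$ and satisfies $\max\la X,d\ra\le f_n(d)$. In case (a), where $f_1=f^*$, take one vertex minimizing $\la\cdot,d\ra$ from each minimal member of $\Re_0$. In case (b), where $f_2=f$, take the vertices of a minimal member $P\in\Re_0$ with $\max\la P,d\ra=f(d)$.

Put $Y:=X\cup\{x\}$. Choose vectors $c'$ and $c''$ whose sets of maximizers over $E$ are $Y$ and $\{x\}$ respectively. Let $c:=c'+\varepsilon c''$ with $\varepsilon>0$ small. Then $c$ exposes $x$ in $C$, so $c\ne0$. Moreover, $\la\cdot,c\ra$ is larger at every point of $Y$ than at any point of $E\setminus Y$. Since $Y$ meets every member of $\Re_{n-1}$, we get $\Omega_n(c)\subset[Y]$. Also $x\in\Omega_n(c)$ by Lemma~\ref{basic}(iv). Hence $x$ maximizes $\la\cdot,d\ra$ over $\Omega_n(c)$, and $x\in\Omega_{n+1}(d)$.
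\end{proof}

\begin{proof}[Proof of Corollary~\ref{exh}]
The family $\Re_0^+$ contains $\Re_0$. Each of its members has vertices in $E$ and contains a member of $\Re_0$. So $E$ and $f$ are unchanged. For a member $[P\cup\{y\}]$ and a point $x\in E$, condition \eqref{ex} holds with $Q=[P\cup\{x\}]$. Theorem~\ref{main} shows that $\mathcal F^2(\Re_0^+)$ is reflexive, and it is an upper exhauster of $f$ by Lemma~\ref{basic}(iii).
\end{proof}

\section{Long cycles (proof of Theorem~\ref{long})}

\begin{rem}\label{embed}
Embedding $\R^N$ in a larger Euclidean space does not change the cycle length. Indeed, a direction acts through its projection onto $\R^N$, and directions with zero projection produce $C$. By Lemma~\ref{basic}(iv), in $\R^N$ we have $\mathcal F(\Re_n\cup\{C\})=\Re_{n+1}$. So the iterates in the larger space are $\Re_n\cup\{C\}$ for $n\geq1$, and each of them determines $\Re_{n+1}$.
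\end{rem}

\subsection{A cycle of length four in a regular polygon}

We prove Theorem~\ref{long}(i). For real $t$ let $z_t:=(\cos(\pi t/20),\sin(\pi t/20))$. Put
\[
q:=z_{20}=z_{-20},\qquad Z:=\{0,\pm1,\pm3,\pm5,\pm8\},
\]
and for $X\subset Z$ let $P_X:=[\{q\}\cup\{z_t:t\in X\}]$. Let $\Re_0$ consist of the $P_X$ for the following ten sets $X$:
\begin{gather*}
\emptyset,\quad\{-8\},\quad\{8\},\quad\{-8,-5\},\quad\{5,8\},\quad\{-8,-5,-3,8\},\quad\{-8,3,5,8\},\\
\{-8,-5,-3,-1,8\},\quad\{-8,1,3,5,8\},\quad\{-8,-5,-3,-1,0,5,8\}.
\end{gather*}
The set $E$ consists of ten vertices of a regular $40$-gon, so (H1) holds. By induction, every $\Re_n$ consists of polytopes $P_X$ and includes $P_\emptyset=\{q\}$. Indeed, the member $\{q\}$ puts $q$ in every $\Omega_{n+1}(d)$, and the direction $d=q$ produces $\{q\}$.

Write directions as $z_{\xi/2}$ with $\xi\in[-40,40]$. For $n\ge1$ and $t\in Z$ set
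\[
I_n(t):=\{\xi:z_t\in\Omega_n(z_{\xi/2})\}.
\]
The list $I_n=(I_n(t))_{t\in Z}$ determines $\Re_n$, which in turn determines $I_{n+1}$. So $(I_n)$ and $(\Re_n)$ have the same eventual period.

For $t\in X$, let $t_X^-<t<t_X^+$ be the neighbors of $t$ in $X\cup\{\pm20\}$. The active vertices of $P_X$ are those nearest to the direction along the circle. Thus $z_t$ is $z_{\xi/2}$-active in $P_X$ exactly when $t+t_X^-\le\xi\le t+t_X^+$. All these intervals contain $2t$, so
\begin{equation}\label{interval}
I_{n+1}(t)=\big[\,t+\min t_X^-,\ t+\max t_X^+\,\big],
\end{equation}
where $X$ ranges over the sets with $t\in X$ and $P_X\in\Re_n$. For $n\ge1$ these are the sets $\{s\in Z:\xi\in I_n(s)\}$ with $\xi\in I_n(t)$. Consequently $I_{n+1}(t)=[t+\lambda,t+\mu]$, where
\begin{itemize}
\item $\lambda$ is the largest element of $Z$ below $t$ with $I_n(t)\subset\bigcup_{\lambda\le s<t}I_n(s)$, or $-20$ if there is none;
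\item $\mu$ is the smallest element of $Z$ above $t$ with $I_n(t)\subset\bigcup_{t<s\le\mu}I_n(s)$, or $20$ if there is none.
\end{itemize}
We read $I_1$ from \eqref{interval} and apply this rule twice. Every interval in the table contains $0$, so each covering is checked by comparing endpoints.
\[
\begin{array}{r|c|c|c|c|c}
t & I_1(t) & (\lambda,\mu) & I_2(t) & (\lambda,\mu) & I_3(t)\\ \hline
-8 & [-28,12] & (-20,20) & [-28,12] & (-20,20) & [-28,12]\\
-5 & [-13,15] & (-20,8) & [-25,3] & (-8,20) & [-13,15]\\
-3 & [-8,5] & (-5,5) & [-8,2] & (-5,8) & [-8,5]\\
-1 & [-4,7] & (-5,3) & [-6,2] & (-3,8) & [-4,7]\\
0 & [-1,5] & (-1,3) & [-1,3] & (-5,1) & [-5,1]\\
1 & [-7,4] & (-3,5) & [-2,6] & (-8,3) & [-7,4]\\
3 & [-5,8] & (-5,5) & [-2,8] & (-8,5) & [-5,8]\\
5 & [-15,13] & (-8,20) & [-3,25] & (-20,8) & [-15,13]\\
8 & [-12,28] & (-20,20) & [-12,28] & (-20,20) & [-12,28]
\end{array}
\]
We see that $I_3(t)=-I_1(-t)$ for every $t$. The rule commutes with this reflection, so $I_5=I_1$. Since $I_3(0)\ne I_1(0)$, the cycle length is exactly $4$.\hfill$\square$

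\subsection{Prescribed cycle lengths in convex position}

\begin{defi}
Two distinct vertices of a polytope $G$ are \emph{strictly antipodal} if there is a vector $c$ such that $c$ exposes one of them in $G$ and $-c$ exposes the other.
\end{defi}

\begin{prop}\label{perm}
Let $G\subset\R^k$, $k\ge2$, be a $k$-dimensional polytope with vertex set $V$ and with $h$ facets. Let $\sigma$ be a permutation of $V$ such that $v$ and $\sigma v$ are strictly antipodal for every $v\in V$. Then there is a family $\Re_0$ in $\R^{k+1}$ whose cycle length is the order of $\sigma$. It satisfies (H1), has $\card E=\card V+h+2$, and has the exchange property at all but at most one point.
\end{prop}

\begin{proof}
Identify $x\in\R^{k+1}$ with the affine function $x(\xi):=\la x,(\xi,1)\ra$ on $\R^k$.

\smallskip\noindent\textit{Step 1: the points.}
Let $o$ and $q$ be the constant functions $0$ and $-1$. For each facet $F$, let $b_F$ be the affine function that vanishes on $F$ and maps $G$ onto $[-1,0]$. For $v\in V$, strict antipodality gives an affine function $\ell_v$ that maps $G$ onto $[-1,0]$ and, on $G$, equals $0$ only at $v$ and $-1$ only at $\sigma^{-1}v$.

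Fix an interior point $\xi_0$ of $G$ and a relative interior point $\xi_F$ of each facet. None of these is a vertex, since $k\ge2$. Choose $\delta\in(0,1/2)$ so small that the sets $\{\xi\in G:\ell_v(\xi)\ge-\delta\}$ are pairwise disjoint and avoid $\xi_0$ and all the $\xi_F$. Put
\[
U_v:=\{\xi\in G:\ell_v(\xi)>-\delta\}.
\]
Next choose $\eta\in(0,1/2)$ so small that $\{\xi\in G:\ell_{\sigma v}(\xi)\le-1+\eta\}\subset U_v$ for all $v$. Define $w_v:=(\ell_v+\delta)/(1-\delta-\eta)$. For $\xi\in G$ we have
\begin{equation}\label{caps}
w_v(\xi)>0\iff\xi\in U_v,\qquad
w_{\sigma v}(\xi)\le-1\ \Longrightarrow\ \xi\in U_v,
\end{equation}
and moreover $w_{\sigma v}(v)<-1$. Let $E$ consist of $o$, $q$, the $b_F$ and the $w_v$.

At $\xi_0$, all the $b_F$ and $w_v$ take values in $(-1,0)$. So $(\xi_0,1)$ exposes $o$ in $[E]$, and its negative exposes $q$. At $v$, only $w_v$ is positive. At a point just outside $G$ near $\xi_F$, only $b_F$ is positive. Hence the listed points are distinct and satisfy (H1).

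\smallskip\noindent\textit{Step 2: the family.}
Let $A\subset V$ contain exactly one element of each cycle of $\sigma$. Put $P_v:=[E\setminus\{w_v\}]$ and
\[
\Re_0:=\{[\{q,x\}]:x\in E\setminus\{o\}\}\cup\{P_v:v\in A\}.
\]
Its vertex set is $E$. Every member contains $q$, and $\{q\}$ is a member. So $f_n=\la q,\cdot\ra$ for all $n$, and the exchange property holds at each $x\ne o$ with $Q=[\{q,x\}]$. By (H1), a point of $E$ that lies in $T_n(d)$ is a vertex of it. Proposition~\ref{start}, Lemma~\ref{transfer} and Lemma~\ref{basic}(ii) now give, by induction on $n\ge1$,
\begin{equation}\label{static}
x\in\Omega_n(d)\iff\la x,d\ra\ge\la q,d\ra\qquad(x\in E\setminus\{o\}).
\end{equation}

\smallskip\noindent\textit{Step 3: the iterates.}
We claim that the members of $\Re_n$ which contain $o$ and differ from $C$ are exactly the $P_v$ with $v\in A_n:=\sigma^nA$. This is true for $n=0$. Assume it for $n$.

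By (H1), $o\in\Omega_{n+1}(d)$ if and only if $o$ is $d$-active in a member of $\Re_n$. If it is $d$-active in $C$, then it is $d$-active in every $P_v$. So the condition is that, for some $v\in A_n$,
\[
\la x,d\ra\le0\quad\text{for all }x\in E\setminus\{w_v\}.
\]
Write $d=(\xi,\tau)\neq0$. The inequality for $q$ gives $\tau\ge0$. If $\tau=0$, the inequalities for the $b_F$ force $\xi=0$, because $G$ is bounded. Thus $\tau>0$, and we rescale to $\tau=1$. By \eqref{caps} and the disjointness of the sets $U_v$, the condition becomes
\begin{equation}\label{window}
\xi\in G\setminus\bigcup_{v\notin A_n}U_v .
\end{equation}
For such $\xi$, \eqref{static} shows that $\Omega_{n+1}(d)$ contains all of $E$ except the points $w_{\sigma v}$ with $w_{\sigma v}(\xi)<-1$. This inequality forces $\xi\in U_v$. So it holds for at most one $v$, and that $v$ lies in $A_n$. Conversely, if $v\in A_n$, then $\xi=v$ satisfies \eqref{window} and $w_{\sigma v}(\xi)<-1$. This proves the claim for $n+1$.

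By the claim, $\Re_n$ determines $A_n$. By \eqref{static} and \eqref{window}, $A_n$ determines $\Re_{n+1}$. So $L(\Re_0)$ is the period of $(A_n)$, which is the order of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}(ii)]
A family consisting of one singleton has cycle length $1$. For odd $p\ge3$, let $G$ be a regular $p$-gon and let $\sigma$ be the rotation by $(p-1)/2$ steps, which has order $p$. The distance from $v$ to $\sigma v$ is the diameter of $G$, so these vertices are strictly antipodal, with $c=v-\sigma v$. Proposition~\ref{perm} gives cycle length $p$ in $\R^3$.

For $\R^4$ we use three pairwise antipodal arcs in $\R^3$. Such configurations are known (see \cite{mm,cksw}), and we verify the property we need. For $|t|\le\varepsilon$ let
\begin{gather*}
\gamma_1(t):=(t,\,1-t^2,\,t^2-1),\qquad\gamma_2(t):=(t^2-1,\,t,\,1-t^2),\\
\gamma_3(t):=(1-t^2,\,t^2-1,\,t).
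\end{gather*}
Given $s,t\in[-\varepsilon,\varepsilon]$, put
\[
c:=(c_1,c_2,1),\qquad c_1:=\frac{-2s(1-2t)}{1+4st},\qquad c_2:=\frac{2t(1+2s)}{1+4st}.
\]
Then $c_1=-2s(1-c_2)$ and $c_2=2t(1-c_1)$. For small $\varepsilon$, the function
\[
\la\gamma_1(\tau),c\ra=c_1\tau+(1-c_2)(\tau^2-1)
\]
therefore has its unique minimum at $\tau=s$, and
\[
\la\gamma_2(\tau),c\ra=c_2\tau+(1-c_1)(1-\tau^2)
\]
has its unique maximum at $\tau=t$. The values of $\la\cdot,c\ra$ on the three arcs are uniformly close to $-1$, $1$ and $0$ respectively. So $\gamma_1(s)$ and $\gamma_2(t)$ are the unique minimizer and maximizer over the union of the arcs. A cyclic permutation of coordinates permutes the arcs, so the same holds for any two points on different arcs.

Let $\sigma$ be a permutation of $m\ge3$ objects without fixed points. Color the objects with three colors so that $v$ and $\sigma v$ always have different colors. Place the objects of color $i$ at distinct points of $\gamma_i$, and let $G$ be their convex hull. All $m$ points are vertices of $G$, and $v$, $\sigma v$ are strictly antipodal. The polytope $G$ has dimension $2$ or $3$, and has $m$ or at most $2m-4$ facets respectively. Apply Proposition~\ref{perm} in the affine hull of $G$, and then Remark~\ref{embed} if needed. We obtain a family in $\R^4$ with $\card E\le3m$ whose cycle length is the order of $\sigma$.

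A $p$-cycle gives length $p\ge3$, and a product of two disjoint transpositions gives length $2$. Finally, Landau \cite{landau} proved that the largest order of a permutation of $m$ objects is $\exp\big((1+o(1))\sqrt{m\log m}\big)$. Deleting fixed points does not change the order, so this length is attained with $\card E\le3m$.
\end{proof}

\subsection{Arbitrarily long cycles in the plane}

We prove Theorem~\ref{long}(iii). The idea is to make the set of directions in which the origin is active rotate at each step.

\smallskip\noindent\textit{Step 1: the points.}
Let $m=2k+1\ge3$, $\Delta:=\pi/m$ and $\alpha:=\Delta/4$. Choose $\beta\in(0,\Delta/4)$ so small that
\[
\rho:=\frac{\sin\beta}{\sin(\Delta/2)}\le\sin\alpha .
\]
Write $e(t):=(\cos t,\sin t)$. Let $\Theta$ be the rotation by $\pi+\Delta=2\pi(k+1)/m$, which has order $m$. The points $z_j(\gamma):=\Theta^je(\gamma-\pi/2)$ depend only on $j$ modulo $m$ and satisfy
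\begin{equation}\label{sine}
\la z_j(\gamma),e(t)\ra=(-1)^j\sin(j\Delta+\gamma-t).
\end{equation}
Let $W$ consist of the $3m$ points
\[
a_j:=z_j(0),\qquad u_j:=\rho\,z_j(\alpha),\qquad v_j:=z_j(-\beta),
\]
and let $E:=W\cup\{o\}$, where $o$ is the origin. Since $\alpha+\beta<\Delta$, no line through $o$ contains two points of $W$.

Let $f(d)$ be the median of the $m$ numbers $\la a_j,d\ra$, and put
\[
T(d):=[\{x\in E:\la x,d\ra\ge f(d)\}].
\]
Then $f=f^*$ and $T(\Theta d)=\Theta T(d)$. For a polytope $P$ write $P^-:=\{d\in S:\max\la P,d\ra\le0\}$. Finally, let
\[
J_n:=\{d\in S:\la u_n,d\ra\le0,\ \la v_{n+1},d\ra\le0\}=\Theta^nJ_0 .
\]
By \eqref{sine}, $J_0=\{e(t):\alpha\le t\le\Delta-\beta\}$.

\smallskip\noindent\textit{Step 2: from $J_0$ to $J_1$.}
Put $d^*:=e(\Delta-\beta)\in J_0$. We claim that
\begin{equation}\label{shift}
T(d)^-\subset J_1\quad\text{for all }d\in J_0,\qquad\text{and}\qquad T(d^*)^-=J_1.
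\end{equation}
Let $d=e(t)$ with $\alpha\le t\le\Delta-\beta$. For $1\le j\le m$ and $\gamma\in\{0,\alpha,-\beta\}$, the angle $j\Delta+\gamma-t$ lies in $[0,\pi]$. So $\la\cdot,d\ra$ is nonpositive at $a_j,u_j,v_j$ for odd $j$, and nonnegative for even $j$. There are $k+1$ odd indices. By concavity of the sine on $[0,\pi]$,
\[
f(d)=-\min\{\sin t,\ \sin(\Delta-t)\}<0.
\]
In particular $o,v_2\in T(d)$. Put $s:=\Delta-t\ge\beta$. We have $\rho\sin(s+\alpha)\le\sin\alpha\le\sin t$, and
\[
\frac{\sin(s+\alpha)}{\sin s}=\cos\alpha+\sin\alpha\cot s\le\frac{\sin(\beta+\alpha)}{\sin\beta}\le\frac1\rho .
\]
Hence $\la u_1,d\ra=-\rho\sin(s+\alpha)\ge f(d)$, so $u_1\in T(d)$. This proves the inclusion in \eqref{shift}.

For $d=d^*$ we have $f(d^*)=-\sin\beta$. If $j$ is odd and $3\le j\le m$, the angle in \eqref{sine} equals $(j-1)\Delta+\beta+\gamma$ and lies in $(\Delta/2,\pi-\Delta/2)$. The values of $\la\cdot,d^*\ra$ at $a_j,u_j,v_j$ are then less than $-\rho\sin(\Delta/2)=f(d^*)$. So every vertex of $T(d^*)$ other than $o$ has its index among $2,4,\dots,m-1$ and $m+1\equiv1$. The points with these indices are the images under $\Theta$ of those with indices $1,3,\dots,m$. They therefore have nonpositive inner product with every direction in $J_1=\Theta J_0$. This completes the proof of \eqref{shift}.

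\smallskip\noindent\textit{Step 3: the family.}
Let $\Re_0$ consist of $P_0:=\Theta^{-1}T(d^*)$ together with all $[X]$ such that $X\subset W$ contains at least $k+1$ of the points $a_j$. The polytope $P_0$ also contains at least $k+1$ of these points. Hence $f_0$ is the median $f$, so that $f_n=f$ and $T_{n+1}=T$ for all $n\geq0$. The exchange property holds at every $x\in W$: let $Q$ be the convex hull of $x$ and the points $a_j$ lying in $P$.

The vertex set of $\Re_0$ is all of $E$. Indeed, the $a_j$ and $v_j$ lie on the unit circle and $E$ lies in the unit disc. The vector $e(\alpha)$ exposes $u_0$ in $[\{u_0,a_1,a_3,\dots,a_m\}]$, and the other $u_j$ are handled by rotation. For $o$, note that
\begin{equation}\label{vertex}
\text{if $P$ has vertices in $E$, $o\in P$ and $P^-\ne\emptyset$, then $o$ is a vertex of $P$,}
\end{equation}
since a supporting line through $o$ contains at most one point of $W$. This applies to $P_0$, because $P_0^-=J_0$.

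We next show by induction that, for $n\ge1$ and $d\in S$,
\begin{equation}\label{others}
\text{every vertex of $T(d)$ other than $o$ belongs to $\Omega_n(d)$.}
\end{equation}
For $n=1$ this follows from Proposition~\ref{start}. Assume it for $n$, and let $x\in W$ and $c\ne0$ satisfy $\la x,c\ra=f(c)$. Then $x$ lies in the face of $T(c)$ on which $\la\cdot,c\ra$ is smallest. If $f(c)\ne0$, the vertices of this face differ from $o$. If $f(c)=0$, this face is the segment from $o$ to $x$, so $x$ is a vertex. In both cases $x\in\Omega_n(c)$. Thus \eqref{threshold} holds for all $x\in W$, and Lemma~\ref{transfer} gives \eqref{others} for $n+1$.

\smallskip\noindent\textit{Step 4: conclusion.}
Let $K_n$ be the union of the sets $P^-$ over all $P\in\Re_n$ containing $o$. By \eqref{vertex}, $K_0=P_0^-=J_0$. Suppose that $K_n=J_n$.

If $\Omega_{n+1}(d)$ contributes to $K_{n+1}$, then $o$ is a vertex of it by \eqref{vertex}. So $o$ is $d$-active in a member of $\Re_n$, and $d\in K_n$. Conversely, if $d\in K_n$, then $o\in\Omega_{n+1}(d)$, and \eqref{others} gives $\Omega_{n+1}(d)=T(d)$. Applying $\Theta^n$ to \eqref{shift}, we obtain
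\[
K_{n+1}=\bigcup_{d\in J_n}T(d)^-=J_{n+1}.
\]
Thus $K_n=\Theta^nJ_0$ for all $n$. This sequence has least period $m$, and $K_n$ is determined by $\Re_n$. Hence $m$ divides $L(\Re_0)$.\hfill$\square$

\begin{rem}
We do not know whether cycle lengths are bounded for planar families satisfying (H1), or whether every even length occurs under (H1) in $\R^3$.
\end{rem}

\end{document}
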